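# A Direct Proof of the Policy Performance Bound

Claude

*Autonomous unpublished manuscript*

## Abstract

The guarantees of Constrained Policy Optimization (Achiam et al., 2017) rest on one theorem: a surrogate objective predicts the difference in returns between two policies, up to an error controlled by their average total variation divergence. Earlier proofs of this bound and its special cases first estimate how far a change of policy moves the state distribution or the action-value function.

We prove the full theorem without either estimate. Exchanging one policy for the other, one action at a time, expands the difference in returns as a series. Its first term is the surrogate, and every other term is bounded directly by the constant in the theorem. The proof uses no value function, fixed-point equation, matrix inverse or coupling.

## 1. Introduction

Trust region methods in reinforcement learning choose a new policy from data gathered by an old one. They optimize a surrogate for the return, so their guarantees depend on how wrong the surrogate can be. In constrained problems, the same error determines how far an update can exceed a safety limit.

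Theorem 1 of Achiam et al. (2017) bounds this error from both sides. It applies to any two policies and to the temporal-difference (TD) errors of any function $f$ on states, which makes it relevant when the critic is inexact. The main step in its proof is a perturbation bound for discounted state distributions.

In this work, we show that this step can be dropped. Suppose we change only the policy that draws the action at time $t$. Earlier TD errors are unaffected. The effect on the TD error at time $t$ is what the surrogate measures. If the new policy draws all later actions, each later TD error has conditional mean bounded by the theorem's constant, by the definition of that constant. Adding these effects proves the theorem.

We state the result in Section 4. The complete proof, which starts from the definitions, is in the Appendix.

## 2. Related Work

Bounds on surrogate error were given by Kakade and Langford (2002) for mixture updates, and by Pirotta et al. (2013) and Schulman et al. (2015) for general pairs of policies.

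One group of proofs compares state distributions. Achiam et al. (2017) apply Hölder's inequality over states, and then bound the distance between the two distributions through an identity for matrix inverses. Dai and Gluzman (2021) sharpen the second step with an ergodicity coefficient. The inverses can be avoided by using the Bellman flow equation as a contraction, as Fan and Ramadge (2020) do for total variation and Moulin and Neu (2023, Lemma A.1) do for relative entropy. This shortens the comparison of distributions but does not remove it.

Tomczak et al. (2019, Lemma 5) compare action-value functions instead. For $f=V^\pi$, they express the surrogate error exactly through $Q^{\pi'}-Q^\pi$ and recover earlier bounds from that formula. Theirs is the closest work to ours, and we return to it in Section 5.

Both devices that we use are known. The cancellation of $f$ along a trajectory is potential-based reward shaping (Ng et al., 1999). Exchanging policies one step at a time is the hybrid argument, a standard route to performance difference identities (see Ross et al., 2011). Qi et al. (2026, Theorems 3.1 and 3.2) give a likelihood-ratio form of that expansion for a single terminal reward. They obtain an average-divergence bound for a different surrogate, with a constant proportional to the largest reward. Our contribution is to apply the exchange to each TD error separately, so that the surrogate and the constant of Achiam et al. appear at once, for every $f$.

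## 3. Preliminaries

Consider a Markov decision process with states $S$, actions $A$, reward $R(s,a,s')$, transition probabilities $P(s'|s,a)$, starting distribution $\mu$ and discount $\gamma\in[0,1)$. As in the original proof, $S$ and $A$ are finite. A remark in the Appendix covers continuous spaces.

A trajectory $\tau=(s_0,a_0,s_1,\dots)$ has return $R(\tau)\doteq\sum_{k\ge0}\gamma^kR(s_k,a_k,s_{k+1})$. For a stationary policy $\pi$, let $J(\pi)$ be the mean of $R(\tau)$ when $s_0\sim\mu$ and $\pi$ draws the actions. Writing $p_t$ for the law of $s_t$ in this process, the discounted state distribution is

$$
d^\pi\doteq(1-\gamma)\sum_{t\ge0}\gamma^tp_t. \tag{1}
$$

Given a second policy $\pi'$, we put

$$
\Delta(a|s)\doteq\pi'(a|s)-\pi(a|s),\qquad D_{TV}(\pi'\|\pi)[s]\doteq\frac12\sum_a|\Delta(a|s)|.
$$

The usual value, action-value and advantage functions $V^\pi$, $Q^\pi$ and $A^\pi=Q^\pi-V^\pi$ appear only in the applications and comparisons.

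## 4. Policy Performance Bounds

### 4.1 The General Bound

**Theorem 1** (Achiam et al., 2017). *Let $\pi,\pi'$ be policies and let $f:S\to\mathbb R$ be arbitrary. Set*

$$
\begin{aligned}
\delta_f(s,a,s')&\doteq R(s,a,s')+\gamma f(s')-f(s),\\
\epsilon_f^{\pi'}&\doteq\max_s\big|\mathbb E_{a\sim\pi',\,s'\sim P}[\delta_f(s,a,s')]\big|,\\
L_{\pi,f}(\pi')&\doteq\mathbb E_{s\sim d^\pi}\Big[\sum_a\Delta(a|s)\,\mathbb E_{s'\sim P}[\delta_f(s,a,s')]\Big],\\
D^\pm_{\pi,f}(\pi')&\doteq\frac{L_{\pi,f}(\pi')}{1-\gamma}\pm\frac{2\gamma\epsilon_f^{\pi'}}{(1-\gamma)^2}\,\mathbb E_{s\sim d^\pi}\big[D_{TV}(\pi'\|\pi)[s]\big].
\end{aligned}
$$

*Then*

$$
D^-_{\pi,f}(\pi')\le J(\pi')-J(\pi)\le D^+_{\pi,f}(\pi'), \tag{2}
$$

*and all three quantities vanish if $\pi'=\pi$.*

Achiam et al. write the surrogate as $\mathbb E_{s\sim d^\pi,a\sim\pi,s'\sim P}[(\pi'(a|s)/\pi(a|s)-1)\,\delta_f]$. Writing out the expectation over $a$ gives the form above. This is the quantity their proof works with, and it remains defined when $\pi(a|s)=0$.

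### 4.2 Trust Region Guarantees

The consequences drawn by Achiam et al. follow as in their paper. Let $\bar D_{KL}\doteq\mathbb E_{s\sim d^\pi}[D_{KL}(\pi'(\cdot|s)\|\pi(\cdot|s))]$ and $\epsilon^{\pi'}\doteq\max_s|\mathbb E_{a\sim\pi'}[A^\pi(s,a)]|$.

**Corollary 1.** *Every pair of policies satisfies*

$$
\left|J(\pi')-J(\pi)-\frac{\mathbb E_{s\sim d^\pi,a\sim\pi'}[A^\pi(s,a)]}{1-\gamma}\right|
\le\frac{2\gamma\epsilon^{\pi'}}{(1-\gamma)^2}\,\mathbb E_{s\sim d^\pi}\big[D_{TV}(\pi'\|\pi)[s]\big]
\le\frac{\gamma\epsilon^{\pi'}\sqrt{2\bar D_{KL}}}{(1-\gamma)^2}.
$$

*Proof.* Take $f=V^\pi$ in Theorem 1. Then $\mathbb E_{s'\sim P}[\delta_f]=A^\pi(s,a)$, which has mean zero under $a\sim\pi$. This gives the first inequality. The second follows from Pinsker's inequality, $D_{TV}\le\sqrt{D_{KL}/2}$, and concavity of the square root. ∎

Thus an update with nonnegative expected advantage loses at most the rightmost quantity in return. Replacing $R$ by a cost function gives the corresponding bound on constraint violation for an update that meets the surrogate constraint. These are the estimates in Propositions 1 and 2 of Achiam et al.

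## 5. Connections to Prior Work

Our proof derives the expansion

$$
(1-\gamma)\big(J(\pi')-J(\pi)\big)=\sum_{j\ge0}\gamma^j\,\mathbb E_{s\sim d^\pi}\Big[\sum_a\Delta(a|s)\,q_j(s,a)\Big],
$$

where $q_j(s,a)$ is the mean TD error $j$ steps after taking $a$ in $s$ and then following $\pi'$. The term $j=0$ is the surrogate. Earlier proofs handle the remaining terms as one closed-form quantity, which they must then estimate.

In the state distribution approach, that quantity is the inner product of $d^{\pi'}-d^\pi$ with the mean TD error under $\pi'$. To finish, one must prove

$$
\|d^{\pi'}-d^\pi\|_1\le\frac{2\gamma}{1-\gamma}\,\mathbb E_{s\sim d^\pi}\big[D_{TV}(\pi'\|\pi)[s]\big],
$$

whether by matrix inversion, contraction, induction on time or coupling. We never compare state distributions, because the two processes in each exchange have the same law up to the exchanged action.

In the action-value approach, $f=V^\pi$, and then $\sum_{j\ge1}\gamma^jq_j=Q^{\pi'}-Q^\pi$. Summing our series in this case gives the identity of Tomczak et al., so the two arguments are closely related. From the summed form, however, one must still bound $Q^{\pi'}-Q^\pi$ in terms of $\epsilon^{\pi'}$, for instance by a Bellman contraction or another performance difference identity. Leaving the series unsummed removes that step, since $|q_j|\le\epsilon_f^{\pi'}$ is immediate for every $j\ge1$ and every $f$.

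## 6. Discussion

We have proved the policy performance bound with its original constant, in both directions and for arbitrary $f$. The earlier proofs are not long, but each contains an intermediate perturbation estimate that the theorem does not need. Without it, the argument consists of two telescoping sums, one conditioning and a termwise bound. It also explains the constant: a factor $1/(1-\gamma)$ counts the times at which an action can be exchanged, and a factor $\gamma/(1-\gamma)$ counts the later times at which the exchange has an effect.

## Appendix: Proof of the Policy Performance Bound

### A.1 Preliminaries

We use three pieces of notation.

- $\delta_k\doteq\delta_f(s_k,a_k,s_{k+1})$ is the TD error at time $k$.
- $\mathbb E_t$ is expectation when $s_0\sim\mu$, the actions $a_0,\dots,a_{t-1}$ are drawn from $\pi$, and $a_t,a_{t+1},\dots$ are drawn from $\pi'$.
- $q_j(s,a)$ is the mean of $\delta_j$ when $s_0=s$, $a_0=a$, and all later actions are drawn from $\pi'$.

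Since $\delta_f$ is bounded and $\sum_k(k+1)\gamma^k<\infty$, every series below converges absolutely.

### A.2 Main Result

*Proof of Theorem 1.* On every trajectory the $f$ terms telescope, giving $\sum_k\gamma^k\delta_k=R(\tau)-f(s_0)$, and $s_0\sim\mu$ under both policies. The mean of $\delta_k$ under $\pi'$ is $\mathbb E_0[\delta_k]$. Its mean under $\pi$ is $\mathbb E_{k+1}[\delta_k]$, because actions after $a_k$ do not affect it. Hence

$$
J(\pi')-J(\pi)=\sum_{k\ge0}\gamma^k\big(\mathbb E_0[\delta_k]-\mathbb E_{k+1}[\delta_k]\big)=\sum_{k\ge0}\sum_{t=0}^k\gamma^k\big(\mathbb E_t[\delta_k]-\mathbb E_{t+1}[\delta_k]\big). \tag{3}
$$

Under both $\mathbb E_t$ and $\mathbb E_{t+1}$, the state $s_t$ has law $p_t$ and the actions after $a_t$ come from $\pi'$. The first process draws $a_t$ from $\pi'$ and the second draws it from $\pi$. Conditioning on $(s_t,a_t)$ therefore gives, for $t\le k$,

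$$
\mathbb E_t[\delta_k]-\mathbb E_{t+1}[\delta_k]=\mathbb E_{s\sim p_t}\Big[\sum_a\Delta(a|s)\,q_{k-t}(s,a)\Big].
$$

Substitute this into (3), put $k=t+j$, and sum over $t$ using (1):

$$
(1-\gamma)\big(J(\pi')-J(\pi)\big)=\sum_{j\ge0}\gamma^j\,\mathbb E_{s\sim d^\pi}\Big[\sum_a\Delta(a|s)\,q_j(s,a)\Big]. \tag{4}
$$

The term $j=0$ is $L_{\pi,f}(\pi')$. For $j\ge1$, the action $a_j$ in the definition of $q_j$ comes from $\pi'$. So $q_j(s,a)$ is an average of the numbers $\mathbb E_{a_j\sim\pi',\,s_{j+1}\sim P}[\delta_j\mid s_j]$, and $|q_j(s,a)|\le\epsilon_f^{\pi'}$. Since $\sum_{j\ge1}\gamma^j=\gamma/(1-\gamma)$ and $\sum_a|\Delta(a|s)|=2D_{TV}(\pi'\|\pi)[s]$,

$$
\Big|(1-\gamma)\big(J(\pi')-J(\pi)\big)-L_{\pi,f}(\pi')\Big|\le\frac{2\gamma\epsilon_f^{\pi'}}{1-\gamma}\,\mathbb E_{s\sim d^\pi}\big[D_{TV}(\pi'\|\pi)[s]\big].
$$

Dividing by $1-\gamma$ gives (2). If $\pi'=\pi$, then $\Delta=0$ and all three quantities in (2) vanish. ∎

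*Remark (continuous spaces).* The same proof applies when $S$ and $A$ are standard Borel spaces and $R$ and $f$ are bounded and measurable. Sums against $\Delta(\cdot|s)$ become integrals against the signed measure $\pi'(\cdot|s)-\pi(\cdot|s)$, and the maximum defining $\epsilon_f^{\pi'}$ becomes a supremum.

*Remark (the constant is attained).* Take a starting state $o$ with reward $0$ and two actions. One action leads to an absorbing state with reward $+1$ per step, and the other to an absorbing state with reward $-1$ per step. Let $f=0$, and let $\pi'$ differ from $\pi$ only in that the probability of the first action at $o$ changes by $\alpha$. Then $L_{\pi,f}(\pi')=0$, $\epsilon_f^{\pi'}=1$, and the average divergence is $(1-\gamma)|\alpha|$. Therefore

$$
D^\pm_{\pi,f}(\pi')=\pm\frac{2\gamma|\alpha|}{1-\gamma},\qquad J(\pi')-J(\pi)=\frac{2\gamma\alpha}{1-\gamma}.
$$

The upper bound in (2) is an equality for $\alpha>0$, and the lower bound is an equality for $\alpha<0$.
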